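# Degrees of Freedom of Forward Stepwise Splines: A Constant per Knot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive regression spline procedures charge a fixed number of degrees of freedom for each knot found by search. We prove that this charge has the right order for forward selection over all data points. The setting is a univariate spline of any degree at least one, with Gaussian errors and design spacings of bounded ratio. When there is no signal, the fit with $k$ knots has between $ck$ and $C(k+\log n)$ degrees of freedom, for every $k$. The best $k$ knots, by contrast, cost order $k\log(n/k)$ once $k$ exceeds the order of the spline. With an arbitrary signal, the fitted noise obeys the same upper bound plus one term, which is at most of the minimax order on bounded variation classes. It follows that generalized cross validation, with a sufficiently large fixed inflation factor, satisfies an oracle inequality along the forward path with no logarithm multiplying $k$. The constants are not evaluated.

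*Key words and phrases:* Adaptive splines, forward stepwise regression, inflated degrees of freedom, generalized cross validation, MARS, coalescing knots.

## 1 Introduction

A common way to make a spline estimate spatially adaptive is to add knots one at a time, each at the data point that most reduces the residual sum of squares. This is the forward pass of TURBO (Friedman and Silverman (1989)), MARS (Friedman (1991)) and Hybrid Adaptive Splines, or HAS (Luo and Wahba (1995)). See also Stone et al. (1997). To decide how many knots to keep, these three procedures multiply the number of selected terms by a constant, the inflated degrees of freedom (IDF) factor. Friedman recommends about 3 for linear splines, and Luo and Wahba use 1.2 for cubic splines.

The theory behind such a constant concerns a single knot. It includes the work of Hinkley (1969) and Feder (1975) on segmented regression, the calculation of Owen (1991), and the Gaussian process limit in Section 2.3 of Luo and Wahba (1995). For many knots there are general definitions of the cost of search, and simulation estimates of it (Ye (1998), Tibshirani (2015), Wang, Zhao and Fan (2023)). To our knowledge, the best published order for a long forward path is $k\log(n/k)$, which comes from counting all subsets of $k$ knots as in Barron, Birgé and Massart (1999).

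There is good reason to doubt a constant charge. For splines of order $m$, any $m+1$ adjacent knots isolate a spike. Choosing the best $\lfloor k/(m+1)\rfloor$ spikes in pure noise reduces the residual sum of squares by order $k\log(n/k)$. Shen, Han and Han (2020) show that this is also the minimax price of $k>m$ free knots. Forward selection examines every data point at every step, so it might be expected to pay as much.

In this paper we show that it does not. For univariate splines of order $m\ge2$, Gaussian errors and a design with bounded spacing ratio, the null cost of $k$ steps is of order $k$, apart from one additive term of order $\log n$ due to the two ends of the interval.

The reason is that greedy knots resist clustering. Suppose $m$ knots have gathered in a short interval far from all other knots. The last two each maximized the reduction in residual sum of squares, and each maximization gives a one-sided bound on the integrated residuals. On one side of the cluster the two bounds point in opposite directions. The data there must then be abnormally close to a polynomial over many scales, and noisy data rarely are.

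The proof borrows two standard devices. One is the counting of subtrees, used for dyadic partitions by Donoho (1997) and here in the manner of a Peierls argument. The other is a Caccioppoli energy estimate. The selection rule is also the $f/P$-greedy rule of kernel interpolation (Wenzel, Santin and Haasdonk (2023)), applied to the integrated data.

Section 2 states the main result and Section 3 proves it. Section 4 applies it to generalized cross validation (GCV). Section 5 discusses what is not covered.

## 2 Forward Stepwise Splines

### 2.1 Regression splines

Let
$$y_i=f_i+e_i,\qquad i=1,\dots,n,$$
where $f\in\mathbb R^n$ is arbitrary and the $e_i$ are i.i.d. $N(0,1)$. The procedures below do not use the error variance, so other variances are covered by rescaling $f$. We assume that, in suitable units, the design satisfies
$$1\le x_{i+1}-x_i\le\kappa. \tag{1}$$

Fix an order $m\ge2$, with $n>m$. Throughout, "polynomial" means polynomial of degree less than $m$, and a function is identified with its vector of values on the design. We write $\lesssim$ for inequality up to a factor depending only on $m$ and $\kappa$. The constants $c,C$ depend only on $m$ and $\kappa$ as well.

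Put $\phi_t(x)=(t-x)_+^{m-1}/(m-1)!$. For a set $T$ of design points, let $V(T)$ be the span of the polynomials and the $\phi_t$, $t\in T$. Let $\Pi_T$ be the orthogonal projection on $V(T)$.

### 2.2 The forward procedure

Start with $T_0=\emptyset$. At step $b$, add the design point $t_b$ that maximizes
$$\frac{|\langle r_{b-1},\phi_t\rangle|}{\|(I-\Pi_{b-1})\phi_t\|} \tag{2}$$
among those with $\phi_t\notin V(T_{b-1})$. Here $\Pi_b=\Pi_{T_b}$, $\hat f_b=\Pi_by$ and $r_b=y-\hat f_b$. Ties may be broken by any measurable rule.

Call the maximum $Z_b$, so that $Z_b^2$ is the reduction in the residual sum of squares. There are $n-m$ steps, and no minimum distance between knots is imposed.

For $m=2$ this is the forward pass of MARS with one predictor and no minimum span. For $m=4$ it is the selection step of HAS, except for the treatment of polynomial terms (see Section 5).

### 2.3 The degrees of freedom of the forward path

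Following Luo and Wahba (1995), define the degrees of freedom as the expected model sum of squares when there is no signal:
$$\mathrm{df}(k)=E\|\Pi_ke\|^2\quad\text{when } f=0 .$$

When there is a signal, $\|\Pi_ke\|^2$ is the variance part of the loss, since
$$\|\hat f_k-f\|^2=\|(I-\Pi_k)f\|^2+\|\Pi_ke\|^2 .$$

The signal enters our bound through one number. A *block* is a nonempty set of the form $\{l2^j+1,\dots,(l+2)2^j\}\cap\{1,\dots,n\}$, with $j,l\ge0$ and $2^j\le n$. Let $\mathrm{osc}_I(f)$ be the Euclidean distance, on $I$, from $f$ to the polynomials, and put
$$\Lambda(f)=\sum_{\text{blocks } I}\log_+\mathrm{osc}_I(f),\qquad \log_+=\max(\log,0).$$
Only blocks on which $f$ differs from a polynomial by more than the noise level contribute.

**Theorem 2.3.1** Let $m\ge2$ and assume (1). For every $f$ and every $\tau>0$, with probability at least $1-e^{-\tau}$,
$$\|\Pi_ke\|^2\le C\,(k+\log n+\Lambda(f)+\tau)\quad\text{for all } 0\le k\le n-m. \tag{3}$$
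If $f$ is a polynomial, then on the same event $\|\Pi_ke\|^2\ge ck-C(1+\tau)$ for all such $k$. Consequently
$$ck\le \mathrm{df}(k)\le C(k+\log n).$$

Thus the null cost per knot lies between two constants over the whole range $\log n\le k\le n-m$. Some unbounded additive term is necessary, because $\mathrm{df}(1)\gtrsim\log\log n$ (see the end of Section 3.4).

**Proposition 2.3.2** Suppose $f_i=g((x_i-x_1)/(x_n-x_1))$, where $g^{(r-1)}$ has total variation $V$ on $[0,1]$ and $1\le r\le m$. Then $\Lambda(f)\lesssim(nV^2)^{1/(2r+1)}$.

Proof: Put $u=n2^{-j}$ and $u_*=(nV^2)^{1/(2r+1)}$. There are at most $2u$ blocks at level $j$. By Taylor's formula their oscillations sum to at most $C2^{j/2}u^{1-r}V=Cu(u_*/u)^{r+1/2}$. By concavity the level contributes at most $2u\log(1+C(u_*/u)^{r+1/2})$. The sum of this over $j$ is $\lesssim u_*$. ■

This is the order of the minimax total squared error on such classes (Donoho and Johnstone (1998)).

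## 3 Why the Selected Knots Stay Apart

We may assume that $n$ exceeds any given constant, since the theorem is otherwise immediate.

### 3.1 Local estimates

Let $B(x,\rho)=(x-\rho,x+\rho)$. For a vector $v$ and an interval $I$, let $\|v\|_I$ be the Euclidean norm over the design points in $I$. Put
$$|v|_I=\max_{J\subset I}\Big|\sum_{x_i\in J}v_i\Big|,\qquad F_v(t)=\langle v,\phi_t\rangle,$$
where the maximum is over subintervals. Then $F_v^{(m)}=\sum_iv_i\delta_{x_i}$.

We always count the $2m$ points $x_1-l/m$ and $x_n+l/m$, $0\le l<m$, among the knots, and call them *end knots*. Their $\phi_t$ are polynomials on the design. So if $r\perp V(T)$, then $F_r$ vanishes at every knot.

Let $d_1(x)\le d_2(x)\le\cdots$ be the distances from $x$ to the current knots, and put $h=d_m$. These functions are 1-Lipschitz. For $x\in[x_1,x_n]$, the interval $B(x,h(x))$ contains fewer than $m$ knots and lies in $[x_1-1,x_n+1]$. For step $b$ define
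$$D_b=d_{m-1}(t_b),\qquad R_b=d_m(t_b),$$
both computed before $t_b$ is added. Note that $D_b\ge1$.

Let $s_0,\dots,s_m$ be distinct points whose hull $I$ has length $\ell\ge1$. The divided difference of $\phi_t$ in $t$ at these points is $M/m!$, where $M$ is the B-spline with these knots and integral one. It is nonnegative, unimodal and at most $m/\ell$. Hence
$$[s_0,\dots,s_m]F_v=\frac{\langle v,M\rangle}{m!},\qquad |\langle v,M\rangle|\lesssim\frac{|v|_I}{\ell},\qquad \|M\|\lesssim\ell^{-1/2}. \tag{4}$$

By Markov's inequality, a polynomial $p$ on an interval $J$ of length $\ell$ keeps its sign, and half its maximum modulus, on a subinterval of length $\gtrsim\ell$. So if $J\subset[x_1-1,x_n+1]$ and $\ell\ge C$,
$$\sup_J|p|\lesssim|p|_J/\ell. \tag{5}$$

We also need the following standard fact.

**Theorem** (de Boor and Fix (1973); see de Boor (1978)) Expand a spline $s$ of order $m$ in B-splines normalized to sum to one. Each coefficient is bounded in modulus by a constant, depending only on $m$, times the supremum of $|s|$ on the longest knot interval in the support of its B-spline.

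**Lemma 3.1.1** Let the spline $s$ have at most $m$ knots in $B=B(x,\rho)$. Then $|s(x)|\lesssim\sup_J|s|$ for some knot-free interval $J\subset B$ of length at least $\rho/m$. If also $B\subset[x_1-1,x_n+1]$ and $\rho\ge C$, then
$$|s(x)|\lesssim|s|_B/\rho\lesssim\rho^{-1/2}\|s\|_B .$$

Proof: Expand $s$ on $B$, with $m$-fold knots at the two ends of $B$. Each B-spline has $m+1$ knots, so its support reaches an end. If it is nonzero at $x$, its support therefore has length at least $\rho$. Apply the theorem above, and then (5). ■

**Lemma 3.1.2** Let $t$ be a design point that is not a knot, and let $P(t)=\|(I-\Pi_T)\phi_t\|$. Then $P(t)\lesssim d_1\cdots d_{m-1}d_m^{1/2}$, with distances measured from $t$. The reverse inequality holds if $d_m\ge C$.

Proof: Let $a_1,\dots,a_m$ be the nearest knots, in order, and put $\pi(x)=\prod_{l<m}(x-a_l)$. Modulo $V(T)$, $\phi_t$ equals $\pi(t)(t-a_m)M/m!$, where $M$ has knots $t,a_1,\dots,a_m$. This gives the upper bound.

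For the lower bound, let $\sigma$ be $\phi_t$ minus a spline with knots in $T$, and let $h=d_m$. On $B(t,h)$, the measure $\sigma^{(m)}$ is $\pm\delta_t$ plus point masses at zeros of $\pi$. Take a smooth $\chi$ supported in $B(t,h/2)$, with $\chi(t)=1$ and $|\chi^{(j)}|\lesssim h^{-j}$. Then, by Lemma 3.1.1,
$$|\pi(t)|=\Big|\int\sigma\,(\pi\chi)^{(m)}\Big|\lesssim\sup_{B(t,h/2)}|\sigma|\lesssim h^{-1/2}\|\sigma\|.\qquad ■$$

Since $t_b$ maximizes (2), at every design point $x$ we have
$$|F_{r_{b-1}}(x)|\lesssim Z_b\,d_1(x)\cdots d_{m-1}(x)\,d_m(x)^{1/2}\le Z_b\,h(x)^{m-1/2}. \tag{6}$$

The next lemma says that a large gain at a selected knot must have a cause nearby. It is proved in the appendix.

**Lemma 3.1.3** There are constants $K\ge1$ and $H$ with the following property. Suppose $R_b\ge H$. Let $p$ be any polynomial and put $\omega=|y-p|_{B(t_b,KR_b)}$. Then
$$Z_b\lesssim\omega R_b^{-1/2},\qquad \sup_{B(t_b,R_b/2)}|p-\hat f_{b-1}|\lesssim\omega/R_b .$$

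We enlarge $H$ so that it exceeds, by a sufficient constant factor, the thresholds in (5) and in Lemmas 3.1.1 and 3.1.2.

### 3.2 A cluster of knots flattens the data

**Lemma 3.2.1** Suppose $R_b\ge H$. Write $t=t_b$, let $a_1,\dots,a_{m-1}$ be the nearest earlier knots, and put $\pi(x)=\prod_l(x-a_l)$. There is a sign $\epsilon$ such that, at every design point $x$ other than the $a_l$,
$$\epsilon\,\frac{F_{r_b}(x)}{\pi(x)}\le\frac{CZ_b\,(x-t)^2}{\max(D_b,|x-t|)\,R_b^{1/2}} .$$

Proof: Put $v_x=(I-\Pi_{b-1})\phi_x/\pi(x)$. This is the projection of the divided difference of $\phi$ at $a_1,\dots,a_{m-1},x$. For $x\ne t$ it follows that
$$v_x-v_t=(x-t)(I-\Pi_{b-1})M/m!,$$
where $M$ has knots $a_1,\dots,a_{m-1},t,x$. By (4) and Lemma 3.1.2,
$$\|v_x-v_t\|^2\lesssim\frac{(x-t)^2}{\max(D_b,|x-t|)},\qquad\|v_t\|\gtrsim R_b^{1/2}.$$

Choose $\epsilon$ so that $\epsilon r_{b-1}=\epsilon r_b+Z_bv_t/\|v_t\|$. Maximality gives $\epsilon\langle r_{b-1},v_x\rangle\le Z_b\|v_x\|$. Therefore
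$$\epsilon\langle r_b,v_x\rangle\le Z_b\Big(\|v_x\|-\frac{\langle v_t,v_x\rangle}{\|v_t\|}\Big)\le Z_b\frac{\|v_x-v_t\|^2}{2\|v_t\|}.$$
The left side is $\epsilon F_{r_b}(x)/\pi(x)$. ■

We measure the size of step $b$ at scale $\rho$ by
$$\alpha_b(\rho)=\rho^{-1/2}|r_b|_{B(t_b,\rho)}+Z_b(\rho/R_b)^{1/2}.$$

If $R_b>2D_b$, none of the $m-1$ knots nearest to $t_b$ is an end knot, because the $m$ end knots on either side lie within distance one of each other. In that case let $b'<b$ be the step at which the last of these $m-1$ knots entered.

**Proposition 3.2.2** Suppose that
$$\max(H,16\kappa D_b)\le\rho_-\le\rho_+\le R_b/(16\kappa),$$
and that $\alpha_{b'}(\rho_-)$, $\alpha_{b'}(\rho_+)$ and $\alpha_b(\rho_+)$ are at most $A$. Then on one of the two sides of $t_b$, every design point $x$ whose distance $z=|x-t_b|$ lies in $[\rho_-,\rho_+/4]$ satisfies
$$|F_{r_b}(x)|\lesssim A\,z^{m-1/2}\big\{(\rho_-/z)^{1/2}+(z/\rho_+)^{1/2}\big\}. \tag{7}$$

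Proof: Write $t=t_b$, $t'=t_{b'}$, $D=D_b$, $R=R_b$, $F=F_{r_b}$ and $G=F_{r_{b'}}$. Let $\mathbf c$ denote the other $m-2$ knots within distance $D$ of $t$. Let $\pi_0$ be the monic polynomial with these zeros, so that $\pi_0=1$ if $m=2$.

*The constraint from step $b$.* Here $\pi(x)=\pi_0(x)(x-t')$. For $z\ge\rho_-$, Lemma 3.2.1 gives
$$\epsilon\,\mathrm{sign}(x-t)\,F(x)/\pi_0(x)\le CA\,z^2\rho_+^{-1/2}. \tag{8}$$

*The constraint from step $b'$.* At that step the knots nearest to $t'$ were $\mathbf c$, followed by a knot $a'$ at distance $D_{b'}\ge R-D\ge R/2$. For $|x-t'|\le R/4$, the factor $x-a'$ has constant sign and modulus at most $2D_{b'}$. So Lemma 3.2.1 gives a sign $\epsilon'$ such that, at design points in this range other than $\mathbf c$,
$$\epsilon'G(x)/\pi_0(x)\le CZ_{b'}(x-t')^2R_{b'}^{-1/2}\le CA\,(x-t')^2\rho_+^{-1/2}. \tag{9}$$
Unlike (8), this has the same direction on both sides of the cluster. It remains to show that $F$ and $G$ are close.

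*Comparing the two residuals.* Put
$$g(x)=[\mathbf c,t',x]G=\frac{G(x)}{\pi_0(x)(x-t')}.$$
For distinct design points $x,\tilde x\in B(t',\rho_-)$ other than $\mathbf c$ and $t'$, (4) gives
$$|g(x)-g(\tilde x)|=|x-\tilde x|\,\big|[\mathbf c,t',x,\tilde x]G\big|\lesssim|r_{b'}|_{B(t',\rho_-)}\le A\rho_-^{1/2}.$$
Choose design points $x^-<t'<x^+$ at distances between $3D$ and $\rho_-$ from $t'$. By (9),
$$\epsilon'g(x^+)\le CA\rho_-^{1/2},\qquad \epsilon'g(x^-)\ge-CA\rho_-^{1/2}.$$
Hence $|g(t)|\lesssim A\rho_-^{1/2}$.

Next, $G-F=F_\sigma$, where $\sigma=r_{b'}-r_b=\hat f_b-\hat f_{b'}$. This is a spline with at most $m$ knots in $B(t,R)$, and $|\sigma|_{B(t,\rho_+/2)}\le2A\rho_+^{1/2}$. By Lemma 3.1.1, $|\sigma|\lesssim A\rho_+^{-1/2}$ on $B(t,\rho_+/4)$.

Since $F$ vanishes at $\mathbf c$, $t'$ and $t$, we have $[\mathbf c,t',t]F_\sigma=g(t)$. Therefore
$$\frac{G(x)-F(x)}{\pi_0(x)}=(x-t')\big\{g(t)+(x-t)[\mathbf c,t',t,x]F_\sigma\big\}.$$
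By (4), for $\rho_-\le z\le\rho_+/4$ this is at most $CAw$ in modulus, where $w=z\rho_-^{1/2}+z^2\rho_+^{-1/2}$.

*Conclusion.* Together with (9), this gives $\epsilon'F(x)/\pi_0(x)\le CAw$ on both sides of $t$. On the side where $\epsilon\,\mathrm{sign}(x-t)=-\epsilon'$, inequality (8) supplies the opposite bound. Since $|\pi_0(x)|\lesssim z^{m-2}$, (7) follows. ■

### 3.3 A tree of intervals

Let $L=2m$, and continue the design to the right with unit spacing. A *node* of level $j$ is an interval $Q=[x_{1+lL^j},x_{1+(l+1)L^j})$, and its *size* is $|Q|=L^j$. We use the nodes that meet $[x_1,x_n]$. Their levels run from a constant $j_0$, chosen with $L^{j_0-1}\ge H$, up to the first level with $L^j\ge n$, which consists of the root.

A *tree* is a nonempty set of nodes closed under taking parents. There are at most $(eL)^N$ trees with $N$ nodes. Let $Q^*$ be the set of points within distance $\kappa K|Q|$ of $Q$, and put
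$$\nu(Q)=|Q|^{-1/2}|e|_{Q^*}.$$

Call $Q$ *complete* if $Q\subset[x_1,x_n]$. The $L+1$ endpoints of its $L$ subintervals of size $|Q|/L$ then carry $m+1$ B-splines supported in $Q$. Let $\psi_Q$ be a unit vector in their span that is orthogonal to the polynomials.

By the theorem of de Boor and Fix and (5), the coefficients of $\psi_Q$ on these B-splines, normalized as in (4), are $\lesssim|Q|^{1/2}$. Hence
$$|\langle v,\psi_Q\rangle|\lesssim|Q|^{1/2-m}\max_{x_i\in\bar Q}|F_v(x_i)|. \tag{10}$$
The $\psi_Q$ are orthonormal, because $\psi_Q$ is a polynomial on each child of $Q$.

For $0<\varepsilon<1$, call a complete node *flat* if $|\langle y,\psi_Q\rangle|\le\varepsilon$. Whatever $f$ is, the nodes are flat independently, each with probability at most $\varepsilon$.

Given a knot set $T$, call $Q$ *active* if $h(x)\le5\kappa|Q|$ for some $x\in Q\cap[x_1,x_n]$. The active nodes form a tree. Let $N_k$ be its number of nodes for $T=T_k$.

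**Lemma 3.3.1** With probability at least $1-e^{-\tau}$, every tree $\mathcal Q$ has the following properties, where $N$ is its number of nodes. The constants do not depend on $\varepsilon$.

(a) $\sum_{Q\in\mathcal Q}\nu(Q)\lesssim N+\tau$.

(b) The number of flat nodes in $\mathcal Q$ is $\lesssim(N+\tau)/\log(1/\varepsilon)$.

(c) $\|\Pi_Te\|^2\lesssim N+\tau$ for every $T$ whose active tree is $\mathcal Q$.

Proof: By the bound on the number of trees, it is enough to prove each statement for a fixed tree with failure probability $e^{-\tau-C'N}$, where $C'$ is a large constant. Doob's inequality gives $E\nu(Q)^2\lesssim1$.

(a) The sum is a seminorm of $e$. It is bounded by $\sum_i|e_i|W(x_i)$, where $W=\sum_{\mathcal Q}|Q|^{-1/2}1_{Q^*}$. A point lies in boundedly many $Q^*$ of each level, so $W^2\lesssim\sum_{\mathcal Q}|Q|^{-1}1_{Q^*}$ and $\|W\|^2\lesssim N$. The sum thus has mean $\lesssim N$ and Lipschitz constant $\lesssim N^{1/2}$. Apply Gaussian concentration.

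(b) If $X$ is the number of flat nodes, then $E\varepsilon^{-X}\le2^N$. Apply Markov's inequality.

(c) The design is partitioned by the active nodes of level $j_0$ and the inactive children of active nodes. Let $s\in V(T)$.

On a piece $Q$ of the first kind, $|\sum_Qe_is(x_i)|\lesssim\nu(Q)\|s\|_Q$, since $|Q|$ is a constant.

For a piece $Q$ of the second kind, let $Q^+$ be its $|Q|$-neighborhood. It contains fewer than $m$ knots, and $h\asymp|Q|$ on it. The sets $Q^+$ therefore have bounded overlap. By Lemma 3.1.1, the supremum and the total variation of $s$ on $Q$ are $\lesssim|Q|^{-1/2}\|s\|_{Q^+}$. Summation by parts gives
$$\Big|\sum_Qe_is(x_i)\Big|\lesssim\nu(\text{parent of }Q)\,\|s\|_{Q^+}.$$

By Cauchy–Schwarz, $\|\Pi_Te\|^2\lesssim\sum_{\mathcal Q}\nu(Q)^2$. So the maximum of $\|\Pi_Te\|$ over these $T$ has mean $\lesssim N^{1/2}$. It is 1-Lipschitz in $e$, and Gaussian concentration applies again. ■

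**Lemma 3.3.2** $\quad k\lesssim N_k\lesssim\log n+k+\sum_{b\le k}\log(R_b/D_b)$.

Proof: The partition just used has $\lesssim N_k$ pieces, each containing boundedly many knots. This gives the first inequality.

For the second, put $\Phi=\int_{x_1}^{x_n}dx/h(x)$. On a complete active node $h\le6\kappa|Q|$. The number of such nodes is therefore at most
$$\int_{x_1}^{x_n}\sum_{Q\ni x,\ |Q|\ge h(x)/6\kappa}|Q|^{-1}\,dx\lesssim\Phi .$$
Each level has at most one incomplete node, and initially $\Phi\lesssim\log n$.

Adding $t=t_b$ replaces $h(x)$ by $\min\{h(x),\max(d_{m-1}(x),|x-t|)\}$. For $|x-t|\le2R_b$, this increases $1/h$ by at most $1/\max(D_b/2,|x-t|)$. Elsewhere it increases $1/h$ by at most $R_b/(x-t)^2$, because $h(x)\le|x-t|+R_b$. So $\Phi$ increases by $\lesssim1+\log(R_b/D_b)$. ■

### 3.4 Proof of Theorem 2.3.1

We shall choose a large $A$, a small $\varepsilon$, and then a large integer $\Gamma$. Until then the implied constants do not depend on them. Work on the event of Lemma 3.3.1 and fix $k$. All steps below are at most $k$, and "active" refers to $T_k$.

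We use one counting fact twice:

(∗) For a given node $Q$, only boundedly many steps $b$ have $t_b$ within distance $C|Q|$ of $Q$ and $R_b\ge c|Q|$.

Indeed, an interval shorter than $c|Q|$ contains at most $m$ such points $t_b$, since the next one would have $R_b<c|Q|$.

*Step 1. Few pairs are large.* Call $(b,j)$ *admissible* if $j\ge j_0$, $L^j\le R_b/(2\kappa)$, and the node of level $j$ containing $t_b$ is active. Call it *large* if in addition $\alpha_b(L^j)>A$. Put
$$\mu(Q)=|Q|^{-1/2}\min_p|y-p|_{Q^*}\lesssim\nu(Q)+\mathrm{osc}_{Q^*}(f).$$

For an admissible pair, let $Q_j\subset\dots\subset Q_J$ be the nodes containing $t_b$, up to the first of size at least $R_b/\kappa$. All are active, and $|Q_J|\asymp R_b$. Let $p_i$ attain the minimum in $\mu(Q_i)$. Let $u$ be the unit vector added to the model at step $b$. Then
$$r_b=(y-p_j)+\sum_{j\le i<J}(p_i-p_{i+1})+(p_J-\hat f_{b-1})\pm Z_bu .$$

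On $B(t_b,L^j)$ these terms are bounded as follows.

- By definition, the partial sums of $y-p_j$ are at most $\mu(Q_j)L^{j/2}$.
- By (5), $|p_i-p_{i+1}|\lesssim(\mu(Q_i)+\mu(Q_{i+1}))L^{-i/2}$.
- By Lemma 3.1.3, $|p_J-\hat f_{b-1}|\lesssim\mu(Q_J)R_b^{-1/2}$ and $Z_b\lesssim\mu(Q_J)$.
- By Lemma 3.1.1, $|u|\lesssim R_b^{-1/2}$.

Thus
$$\alpha_b(L^j)\lesssim\sum_{i=j}^J\mu(Q_i)L^{(j-i)/2}\lesssim\max_{j\le i\le J}\mu(Q_i)L^{(j-i)/4}.$$

Assign each large pair to a node $Q_i$ attaining this maximum. By (∗), a node $Q$ receives pairs from boundedly many $b$. For each such $b$, the number of levels $j$ assigned to $Q$ is
$$\lesssim\log_+(C\mu(Q)/A)\lesssim\nu(Q)/A+\log_+\mathrm{osc}_{Q^*}(f),$$
provided $A$ is large.

The design points of $Q^*$ lie in a block of comparable size, and each block serves boundedly many nodes. By Lemma 3.3.1(a),
$$\#\{\text{large pairs}\}\lesssim(N_k+\tau)/A+\Lambda(f). \tag{11}$$

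*Step 2. Most open levels produce flat nodes.* Call the level $j\ge j_0$ *open* at step $b$ if
$$16\kappa D_b\le L^j\le R_b/(16\kappa).$$
Let $O_k$ be the number of open pairs $(b,j)$. By Lemma 3.3.2,
$$N_k\lesssim\log n+k+O_k. \tag{12}$$

If $j$ is open at $b$, then both $(b,j)$ and $(b',j)$ are admissible. This is because $R_{b'}\ge R_b/2$, and both $t_b$ and $t_{b'}$ have $m$ knots of $T_b$ within distance $2D_b$.

Also, the map $(b,j)\mapsto(b',j)$ is one-to-one on open pairs. If $b<\tilde b$ had the same image, there would be $m$ knots of $T_b$ within distance $L^j$ of $t_{\tilde b}$. Then $j$ would not be open at $\tilde b$.

Divide the open pairs $(b,j)$ into three classes.

1. The level $j-\Gamma$ or $j+\Gamma$ is not open at $b$. There are at most $2\Gamma k$ such pairs.
2. Both levels are open, and one of $(b',j-\Gamma)$, $(b',j+\Gamma)$, $(b,j+\Gamma)$ is large. There are at most three times as many such pairs as large pairs.
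3. All other open pairs.

For a pair in the third class, Proposition 3.2.2 applies with $\rho_\pm=L^{j\pm\Gamma}$. On the side it provides, let $Q$ be the third node of level $j$ from the one containing $t_b$. Its points are at distances between $2L^j$ and $4\kappa L^j$ from $t_b$. So $Q$ is complete and active, and it contains no knot of $T_b$.

In particular $\langle\hat f_b,\psi_Q\rangle=0$. If $L^\Gamma\ge16\kappa$, then (7) and (10) give
$$|\langle y,\psi_Q\rangle|=|\langle r_b,\psi_Q\rangle|\lesssim AL^{-\Gamma/2}.$$
Thus $Q$ is flat, once $\Gamma$ is large enough in terms of $A$ and $\varepsilon$. By (∗), each node arises in this way from boundedly many pairs.

By (11) and Lemma 3.3.1(b),
$$O_k\le2\Gamma k+C\Lambda(f)+C(N_k+\tau)\Big(\frac1A+\frac1{\log(1/\varepsilon)}\Big).$$
Insert this in (12). Choose $A$ and $\varepsilon$ so that the resulting coefficient of $N_k$ on the right is at most $1/2$, and then choose $\Gamma$. We obtain
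$$N_k\lesssim k+\log n+\Lambda(f)+\tau .$$
Lemma 3.3.1(c) now gives (3).

*Step 3. The lower bound.* Let $f$ be a polynomial. We may suppose $\varepsilon$ was chosen so small that every tree with $N$ nodes has at most $N/4+C\tau$ flat nodes. By (6) and (10), every complete node $Q$ that is active for $T_b$ satisfies
$$|\langle r_b,\psi_Q\rangle|\le C_1Z_{b+1}. \tag{13}$$

If $C_1Z_{b+1}>\varepsilon/2$ for all $b$ with $k/2\le b<k$, then $\|\Pi_ke\|^2\ge\sum_{b\le k}Z_b^2\gtrsim k-1$.

Otherwise take such a $b$ with $C_1Z_{b+1}\le\varepsilon/2$. At every level below the root, the leftmost node is complete and active, and at most one node is incomplete. So at least $(N_b-1)/2$ active nodes are complete, and at least $N_b/4-C(1+\tau)$ of these are not flat.

For each of them, (13) gives $|\langle\Pi_be,\psi_Q\rangle|\ge\varepsilon/2$. Bessel's inequality and Lemma 3.3.2 yield
$$\|\Pi_ke\|^2\ge\|\Pi_be\|^2\ge ck-C(1+\tau).$$

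The bounds on $\mathrm{df}(k)$ follow by integrating over $\tau$ and using $\mathrm{df}(k)\ge m$. ■

Inequality (13) with $b=0$ also shows why an additive term is needed. When $f=0$, the leftmost nodes give $\asymp\log n$ independent standard normal variables, each bounded in modulus by $C_1Z_1$. Hence $\mathrm{df}(1)\gtrsim\log\log n$. This is the end effect familiar from change point tests; see Aue et al. (2008).

## 4 Application to the Choice of the Number of Knots

For an IDF factor $\gamma$, let $\hat k$ minimize
$$\mathrm{GCV}(k)=\frac{\|r_k\|^2}{(1-(m+\gamma k)/n)^2},\qquad0\le k\le q,$$
where the upper limit $q$ satisfies $m+\gamma q\le n/2$.

**Theorem 4.1** Let $m\ge2$ and assume (1). There is a constant $\gamma_0\ge1$, depending only on $m$ and $\kappa$, with the following property. For every $\gamma\ge\gamma_0$, every $f$ and every $\tau>0$, with probability at least $1-e^{-\tau}-2e^{-n/16}$,
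$$\|\hat f_{\hat k}-f\|^2\lesssim\min_{k\le q}\big\{\|(I-\Pi_k)f\|^2+\gamma k\big\}+\Lambda(f)+\log n+\tau .$$

Proof: Put $W=\Lambda(f)+\log n+\tau$, $\ell_k=\|\hat f_k-f\|^2$ and $S_k=\|r_k\|^2$. With the stated probability, $\|\Pi_ke\|^2\le C_2(k+W)$ for all $k$, and $n/2\le\|e\|^2\le2n$. It is enough to show that $\ell_{\hat k}\lesssim\ell_k+\gamma k+W$ for each $k\le q$.

Let $w_k=1-(m+\gamma k)/n\in[1/2,1]$, so that $S_{\hat k}\le S_k(w_{\hat k}/w_k)^2$. If $\ell_k>n/8$, then
$$\ell_{\hat k}\le2S_{\hat k}+4n\le8S_k+4n\lesssim\ell_k .$$

So suppose $\ell_k\le n/8$, which implies $n/8\le S_k\le25n/8$. We have
$$\ell_{\hat k}=\ell_k+S_{\hat k}-S_k+2\langle e,\hat f_{\hat k}-\hat f_k\rangle .$$
The models are nested, so with $k^*=\max(k,\hat k)$ the last term is at most $4\|\Pi_{k^*}e\|^2+(\ell_{\hat k}+\ell_k)/2$. Thus
$$\ell_{\hat k}\le3\ell_k+2(S_{\hat k}-S_k)+8C_2(k^*+W).$$

If $\hat k<k$, then $S_{\hat k}-S_k\le25\gamma k$. If $\hat k\ge k$, then $S_{\hat k}-S_k\le-\gamma(\hat k-k)/8$, which absorbs $8C_2(\hat k-k)$ when $\gamma\ge32C_2$. ■

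For fixed $\gamma$, the expression in braces is, up to constants, the risk that the $k$-th model would have had if its knots had been given in advance. On the classes of Proposition 2.3.2, the remaining terms are at most of the minimax order. If $f$ is a polynomial, the average squared error is $O_P(\log n/n)$, even when $q$ is of order $n$.

Theorem 4.1 concerns the stopping rule. It does not say that the forward path contains a good approximation to every $f$.

## 5 Discussion

Our results justify the form of the IDF rule, but not the values 3 or 1.2. In fact the null degrees of freedom of one cubic basis function can exceed the bound of 2 suggested by Luo and Wahba (1995). The usual nonlinear regression asymptotics fail here, because the knot is not identified under the null hypothesis (Davies (1977)).

To see this, note that their limit process for the periodic cubic kernel is
$$Z(t)=\sum_{j\ge1}a_j(\xi_j\cos2\pi jt+\eta_j\sin2\pi jt),\qquad a_j^2=j^{-8}/\zeta(8),$$
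with independent standard normal $\xi_j,\eta_j$. Evaluate $Z$ at the maximizer of the first harmonic and at the opposite point. The larger modulus is $|a_1\varrho+U|+|U'|$. Here $\varrho$ is Rayleigh, $U$ and $U'$ are independent centered normals, and $U'$, which collects the even harmonics, has variance $2^{-8}$. Hence
$$E\sup_t Z(t)^2\ge1+a_1^2+a_1/8>2.12 .$$

HAS ends with a penalized regression on the selected basis. For a given nonnegative quadratic penalty, that step applies to $\Pi_ky$ a symmetric matrix with eigenvalues in $[0,1]$. So (3) also bounds the noise that it passes. On the other hand, the kernel used in HAS differs from $\phi_t$ by polynomial terms, and HAS starts from linear rather than cubic polynomials. We have not treated that variant.

The proof needs $m\ge2$, since a cluster must contain two knots to produce two opposing constraints. We make no claim for step functions, for designs violating (1), or for several predictors or the sphere. The main questions left are the multivariate case, and whether $\mathrm{df}(k)/k$ has a limit when $\log n\ll k\ll n$.

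## Appendix: Proof of Lemma 3.1.3

Write $t=t_b$, $R=R_b$, $Z=Z_b$, $r=r_{b-1}$ and $F=F_r$. Put $w=y-p$ and $s=p-\hat f_{b-1}$, so that $r=w+s$. The function $h$ refers to $T_{b-1}$.

*A pointwise bound.* Let $x\in[x_1,x_n]$, and suppose that $h=h(x)\ge C$ and $B(x,2h)\subset B(t,KR)$. We claim that
$$|s(x)|\lesssim\frac{Zh^{1/2}+\omega}{h},\qquad|F^{(l)}(x)|\lesssim(Zh^{1/2}+\omega)\,h^{m-1-l}\quad(0\le l<m), \tag{14}$$
with constants independent of $K$.

Take $J\subset B(x,h)$ from Lemma 3.1.1. On a subinterval of length $\gtrsim h$, the polynomial $s|_J$ keeps its sign and half its maximum modulus. Let $M$ be a B-spline whose knots are design points in that subinterval, spaced $\asymp h$ apart. Then $\sum_iM(x_i)\gtrsim1$. By (4) and (6),
$$\sup_J|s|\lesssim|\langle s,M\rangle|\le|\langle r,M\rangle|+|\langle w,M\rangle|\lesssim Zh^{-1/2}+\omega/h .$$
This proves the first bound.

Applying it throughout $B(x,h/2)$ shows that $|r|_{B(x,h/2)}\lesssim Zh^{1/2}+\omega$. This quantity bounds the oscillation of $F^{(m-1)}$ there. Subtract from $F$ its Taylor polynomial at $x$, and bound that polynomial by using (6) at $m$ well separated design points. This gives the second bound.

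By (14), it is enough to prove the assertion of the lemma about $Z$.

*An energy estimate.* Fix a large integer $S$. We take $K$ and $H\ge S$ large, and $\eta>0$ small, all depending on $S$. Suppose that $Z>0$ and $\omega\le\eta ZR^{1/2}$. We show that this is impossible when $S$ is large enough. Rescale so that $Z=1$.

Define
$$z_0=t,\qquad z_{l+1}=z_l+h(z_l)/4,\qquad z_{-l-1}=z_{-l}-h(z_{-l})/4 .$$
For $1\le l\le2S$, let $I_l=[z_{-l},z_{-l+1})\cup[z_{l-1},z_l)$. On these intervals $(3/4)^{2S}R\le h\le(5/4)^{2S}R$. Our choice of $K,H,\eta$ therefore ensures that (14) holds there with $\omega\le h^{1/2}$. In particular $E_l=\|s\|_{I_l}^2\lesssim1$.

Let $\chi$ be smooth, equal to 1 between the two intervals of $I_l$ and to 0 beyond them. Let it change monotonically on their middle thirds, with $|\chi^{(j)}|\lesssim h^{-j}$. The measure $s^{(m)}$ is carried by the knots, where $F=0$. So $s$ integrates to zero against $(\chi F)^{(m)}$, which says that
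$$\sum_i\chi(x_i)\,r_i\,s(x_i)=-\sum_{j=1}^m\binom mj\int s\,\chi^{(j)}F^{(m-j)} .$$

On the middle thirds, Lemma 3.1.1 gives $|s|\lesssim h^{-1/2}E_l^{1/2}$. By (14), the right side is $\lesssim E_l^{1/2}$.

On the left side write $r=w+s$. The supremum and the total variation of $\chi s$ are at most $C_SR^{-1/2}$, where $C_S$ depends also on $S$. So the part involving $w$ is at most $C_S\eta$. Hence
$$\sum_{j<l}E_j\le CE_l^{1/2}+C_S\eta .$$

Take $\eta\le S^{-1/2}/\max(C_S,1)$. The case $l=2S$ gives $\sum_{j<2S}E_j\lesssim1$. Some $l$ with $S<l<2S$ therefore has $E_l\lesssim1/S$, and using this $l$ we get
$$\sum_{j\le S}E_j\lesssim S^{-1/2}.$$

Since $h(x)\ge R-|x-t|$, the sets $I_1,\dots,I_S$ cover $B_S=B(t,(1-(3/4)^S)R)$. By Cauchy–Schwarz, $|r|_{B_S}\lesssim S^{-1/4}R^{1/2}$.

*The contradiction.* Put $G(z)=R^{1/2-m}F(t+Rz)$. On the rescaled interval $B_S$, the function $G$ and its first $m-1$ derivatives are within $CS^{-1/4}$ of those of a polynomial $g$.

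Let $\beta_1,\dots,\beta_m\in[-1,1]$ be the rescaled positions of the $m$ knots nearest to $t$, in order of distance. By (6), at the rescaled design points,
$$|G(z)|\lesssim\prod_{l\le m}|z-\beta_l|\Big/\max_{l\le m}|z-\beta_l|^{1/2}. \tag{15}$$

Suppose such a configuration exists for arbitrarily large $S$. By (15) the polynomials $g$ are bounded. Along a subsequence, $g$ and the $\beta_l$ converge, and the limit of $g$ satisfies (15) on $(-1,1)$.

If $j$ of the limiting $\beta_l$ coincide, the limit of $g$ vanishes there to order at least $j-1/2$, and hence to order $j$. It thus has $m$ zeros counted with multiplicity, and is zero. It follows that
$$\max_{j<m}\ \sup_{|z|\le1/2}|G^{(j)}(z)|\to0 .$$

On the other hand, Lemma 3.1.2 gives
$$1=Z=\frac{|F(t)|}{P(t)}\lesssim\frac{|G(0)|}{\prod_{l<m}|\beta_l|}.$$
The factors with $|\beta_l|>1/2$ change this by at most a constant. Suppose there are $j$ others. Since $G$ vanishes at them, $|G(0)|$ divided by their product is the modulus of a divided difference of order $j<m$ on $[-1/2,1/2]$. This tends to zero, a contradiction.

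So for some fixed $S$, and the corresponding $K,H,\eta$, we always have $Z\le\omega/(\eta R^{1/2})$. ■

## References

Aue, A., Horváth, L., Hušková, M. and Kokoszka, P. (2008). Testing for changes in polynomial regression. *Bernoulli*, Vol. 14, 637-660.

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probability Theory and Related Fields*, Vol. 113, 301-413.

Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika*, Vol. 64, 247-254.

de Boor, C. (1978). *A Practical Guide to Splines.* Springer, New York.

de Boor, C. and Fix, G. J. (1973). Spline approximation by quasiinterpolants. *J. Approximation Theory*, Vol. 8, 19-45.

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Annals of Statistics*, Vol. 25, 1870-1911.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Annals of Statistics*, Vol. 26, 879-921.

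Feder, P. I. (1975). The log likelihood ratio in segmented regression. *Annals of Statistics*, Vol. 3, 84-97.

Friedman, J. H. (1991). Multivariate adaptive regression splines (with discussion). *Annals of Statistics*, Vol. 19, 1-141.

Friedman, J. H. and Silverman, B. W. (1989). Flexible parsimonious smoothing and additive modeling. *Technometrics*, Vol. 31, 3-21.

Hinkley, D. V. (1969). Inference about the intersection in two-phase regression. *Biometrika*, Vol. 56, 495-504.

Luo, Z. and Wahba, G. (1995). Hybrid adaptive splines. *Technical Report No. 947*, Department of Statistics, University of Wisconsin at Madison.

Owen, A. (1991). Discussion of Friedman (1991). *Annals of Statistics*, Vol. 19, 102-112.

Shen, Y., Han, Q. and Han, F. (2020). On a phase transition in general order spline regression. arXiv:2004.10922.

Stone, C. J., Hansen, M. H., Kooperberg, C. and Truong, Y. K. (1997). Polynomial splines and their tensor products in extended linear modeling (with discussion). *Annals of Statistics*, Vol. 25, 1371-1470.

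Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statistica Sinica*, Vol. 25, 1265-1296.

Wang, L., Zhao, H. and Fan, X. (2023). Degrees of freedom: search cost and self-consistency. arXiv:2308.13630.

Wenzel, T., Santin, G. and Haasdonk, B. (2023). Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constructive Approximation*, Vol. 57, 45-74.

Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Ass.*, Vol. 93, 120-131.
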